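# K-SCALING FROM ONE INEQUALITY: RELATIVE ENTROPY CERTIFIES THE OPTIMAL LEARNING RATE SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the *K-scaling collapse* theorem of Anonymous (2026), which determines the jointly optimal peak learning rate (LR) and decay ratio under a functional scaling law. The original proof solves an unconstrained problem, shows when the LR ceiling binds, solves a second problem along the ceiling, and converts the answer between two coordinate systems. We replace these steps with one computation based on $\log y\le y-1$. It bounds the loss gap to the claimed optimum from below by a relative entropy plus a nonnegative peak-LR term. Existence, global optimality, and uniqueness follow together, on both sides of the critical batch size. The same computation gives the fixed-peak corollary and the convergence of the optimizers of the full scaling law.

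## 1 INTRODUCTION

Two families of learning rate (LR) schedules are widely used in language model pretraining. Pure decay starts lowering the LR as soon as warmup ends, while warmup–stable–decay (WSD) first holds it at its peak (Hu et al., 2024). Both are described by a peak LR $\eta$ and a decay ratio $r$, the share of steps spent decaying. Stability imposes a ceiling $\eta\le h$.

Anonymous (2026) shows that, under the functional scaling law (FSL) of Li et al. (2025), the batch size (BS) decides between the two families. The optimum $(\eta_\star,r_\star)$ of the leading-order loss $J$ depends on the token budget $D$ and the BS $B$ only through $x=B/B_c(D)$, where $B_c$ is a critical batch size (CBS):

- For $x\le1$, the optimum is pure decay with peak LR $hx$.
- For $x>1$, the optimum is WSD with peak LR $h$, and its decay ratio falls as $x$ grows.

The theorem and its formulas are due to that paper. Our contribution is a simpler proof.

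**Theoretical result: one inequality for both regimes.** We compare an arbitrary schedule directly with the claimed optimum. For $a,b\in(0,1)$, write

$$\mathrm{KL}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},$$

and let $\alpha\in(0,1)$ be the exponent determined by the decay shape. We show that, for an explicit $\lambda>0$,

$$\boxed{\ \frac{J(\eta,r)-J(\eta_\star,r_\star)}{\lambda}\ \ge\ (1-r_\star)\log\frac{\eta_\star}{\eta}+\mathrm{KL}(\alpha r_\star\|\alpha r).\ }\tag{1.1}$$

The relative entropy is nonnegative. So is the first term, because either $r_\star=1$ or $\eta_\star=h\ge\eta$. The complete proof, in Appendix B, never differentiates the objective and needs no separate argument that the ceiling binds.

**Remark 1.1 (A complementary-slackness perspective).** The coefficient $1-r_\star$ in (1.1) acts as a Lagrange multiplier for the ceiling. It is also the share of steps in the stable phase. The shared transition of the two hyperparameters thus expresses the complementary-slackness relation $(1-r_\star)(h-\eta_\star)=0$.

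## 2 RELATED WORK

**Optimal schedules under scaling laws.** The closest work, and the only earlier proof of Theorem 1 that we know, is Appendix C of Anonymous (2026). It uses intrinsic-time coordinates, in which the ceiling is a curved boundary. It then needs three one-variable minimizations, an argument excluding optima off that boundary, and a conversion back to training steps.

Li et al. (2026) and Bordelon & Mori (2026) optimize over general schedules and find a transition from power decay to WSD driven by task difficulty. Schaipp et al. (2025) find that a convex optimization bound favors pure linear decay once the peak LR is tuned. Colomban et al. (2026) prove this preference in a least-squares model where the tuned LR tends to zero. For fast spectral decay, their asymptotic risk has the form (4.1) with $\alpha=1/2$, written in the variables we use.

**Certificates from elementary inequalities.** Our method is borrowed from geometric programming (Duffin et al., 1967). There, a sum of power laws is bounded through the logarithms of its terms, each weighted by its value at the optimum. Chandrasekaran & Shah (2016) develop the connection between such certificates and relative entropy. We also use the standard inequalities of Gibbs and Pinsker (Cover & Thomas, 2006), whose one-line proofs we include. What we add is the observation that, for K-scaling, the weighted logarithms sum exactly to the right side of (1.1).

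## 3 SETUP AND FUNCTIONAL SCALING LAWS

We use the model of Anonymous (2026). Training lasts $N=D/B$ continuous steps, with warmup omitted. The LR equals $\eta$ for the first $(1-r)N$ steps. It then equals $\eta(1-u)^p$, where $u\in[0,1]$ is the completed fraction of the decay phase and $p>0$ is fixed. A schedule is *admissible* if $0<\eta\le h$ and $0\le r\le1$, where $h=\eta_{\mathrm{crit}}$ does not depend on $D$ or $B$.

*Intrinsic time* is the integral of the LR over steps. Let $T$ be its final value and $\varphi(t)$ the LR at intrinsic time $t$. The FSL loss is

$$\mathcal F(\eta,r)=S(T)+\frac1B\int_0^TK(T-t)\varphi(t)\,dt.\tag{3.1}$$

The signal error $S$ is continuous, positive, and nonincreasing, with $S(t)\sim C_St^{-s}$. The forgetting kernel $K$ is continuous and nonnegative, with $K(0)>0$ and $K(t)\sim C_Kt^{-\nu}$. Both $C_S$ and $C_K$ are positive.

## 4 K-SCALING FROM A RELATIVE-ENTROPY BOUND

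**Theoretical setting.** Put $\alpha=p/(1+p)$ and $k=s+1-\alpha$. As in the original theorem, assume $s>\alpha$ and $\nu>1+\alpha$. Then $M=\int_0^\infty v^\alpha K(v)\,dv$ is finite and positive. The leading-order loss is the sum of a signal term and a noise term:

$$J(\eta,r)=U+V,\qquad U=C_S\big[\eta N(1-\alpha r)\big]^{-s},\qquad V=\frac{M\eta}{B}\big[(1-\alpha)\eta Nr\big]^{-\alpha},\tag{4.1}$$

with $J=+\infty$ at $r=0$. Appendix A derives (4.1) from (3.1) and checks that it is exactly the objective of the original theorem.

**Theorem 1 (K-scaling collapse; Anonymous, 2026).** *For $D,B>0$, define*

$$B_c(D)=CD^{(s-\alpha)/k},\qquad C=(1-\alpha)h\Big(\frac{M}{sC_S}\Big)^{1/k},\qquad x=\frac{B}{B_c(D)}.\tag{4.2}$$

*Then $J$ has exactly one admissible minimizer, namely*

$$\eta_\star=h\min\{x,1\},\qquad r_\star=F_r(x).$$

*Here $F_r(x)=1$ for $x\le1$, while for $x>1$ it is the only root $r\in(0,1)$ of*

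$$\Psi(r):=r^{1+\alpha}\Big(\frac{1-\alpha}{1-\alpha r}\Big)^{s+1}=x^{-k}.\tag{4.3}$$

*Moreover, $F_r$ is continuous, has unequal one-sided derivatives at $1$, and is strictly decreasing on $(1,\infty)$ with limit $0$.*

**A shared balance between signal and noise.** The reason one computation suffices is that the optimum has the same noise-to-signal balance in both regimes:

$$\frac{V_\star}{sU_\star}=\frac{r_\star}{1-\alpha r_\star}.$$

When we weight $\log U$ and $\log V$ by $U_\star$ and $V_\star$, this balance turns the dependence on $r$ into a relative entropy. It also cancels the dependence on $\eta$, except for a multiple of $1-r_\star$.

**Collapse when the peak LR is prescribed.** The method also recovers the companion result for tuning the decay ratio alone (Appendix C).

**Corollary 4.1 (Anonymous, 2026).** *Fix $\bar\eta\in(0,h]$ and let $B_c(D;\bar\eta)=(\bar\eta/h)B_c(D)$. The unique minimizer of $J(\bar\eta,\cdot)$ on $[0,1]$ is $F_r\big(B/B_c(D;\bar\eta)\big)$.*

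## 5 CONCLUSION AND DISCUSSION

K-scaling collapse follows from one balance relation and the inequality $\log y\le y-1$. The resulting bound identifies the optimum and also bounds the cost of a mistuned decay ratio from below.

**Beyond the leading-order loss.** Theorem 1, like the original statement, concerns $J$. Anonymous (2026) separately proves that minimizers of $\mathcal F$ approach those of $J$ as $D\to\infty$ at fixed $x$. Appendix D obtains this from our bound whenever $x$ stays bounded above, which also covers training at fixed BS. We make no claim about $\mathcal F$ when $x\to\infty$, or about the square-root LR profile observed in that paper's experiments.

## AI USE STATEMENT

An AI model developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## A THE LEADING-ORDER FSL REDUCTION

For completeness, we rederive the objective of Anonymous (2026). The proof of Theorem 1 uses only its formula (4.1).

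**Exact loss.** Once a fraction $u$ of the decay is complete, the remaining intrinsic time is

$$v=\eta Nr\int_u^1(1-w)^p\,dw=q(1-u)^{p+1},\qquad q:=(1-\alpha)\eta Nr.$$

The LR at that moment is therefore $\eta(v/q)^\alpha$. Adding the stable phase gives $T=\eta N(1-r)+q=\eta N(1-\alpha r)$ and

$$\mathcal F(\eta,r)=S(T)+\frac\eta B\int_0^TK(v)\min\{1,v/q\}^\alpha\,dv,\tag{A.1}$$

where the minimum is read as $1$ if $q=0$.

**Leading terms.** In this notation, $U=C_ST^{-s}$ and $V=(M\eta/B)q^{-\alpha}$. Since $T\ge q$, the integral in (A.1) lies between $q^{-\alpha}\int_0^qv^\alpha K(v)\,dv$ and $q^{-\alpha}M$. Hence

$$\mathcal F/J\to1\quad\text{along every sequence with }q\to\infty.\tag{A.2}$$

Finally, put $\rho=q/T$. Then $T(1+p\rho)=T+pq=\eta N$, so

$$J=C_ST^{-s}+\frac MD\,T^{1-\alpha}(1+p\rho)\rho^{-\alpha}.$$

This is Equation (4.3) of Anonymous (2026).

## B PROOF OF THEOREM 1

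*Proof.* We use the inequality $\log t\le t-1$ in the form

$$y-y_\star\ \ge\ y_\star\log(y/y_\star)\qquad(y,y_\star>0),\tag{B.1}$$

with equality only if $y=y_\star$. Adding (B.1) for the pairs $(b,a)$ and $(1-b,1-a)$ gives Gibbs' inequality $\mathrm{KL}(a\|b)\ge0$, with equality only if $a=b$.

**The profile.** Both factors of $\Psi$ are smooth and positive on $(0,1]$, with positive derivatives. Also $\Psi(0+)=0$ and $\Psi(1)=1$. So (4.3) has a unique root, and

$$F_r(x)=\Psi^{-1}\big(\min\{1,x^{-k}\}\big).$$

This function is continuous and decreases strictly to $0$ on $(1,\infty)$. Its one-sided derivatives at $1$ are $0$ and $-k/\Psi'(1)<0$.

**The balance.** By (4.1) and (4.2),

$$\frac{V}{sU}=\frac{M(\eta N)^k}{sC_SD}\cdot\frac{(1-\alpha r)^s}{[(1-\alpha)r]^\alpha}=\frac{r}{1-\alpha r}\cdot\frac{\big(\eta/(hx)\big)^k}{\Psi(r)}.\tag{B.2}$$

Let a star denote evaluation at the admissible pair $(\eta_\star,r_\star)$ named in the theorem. There the last fraction is $1$, because its numerator and denominator both equal $\min\{1,x^{-k}\}$. Setting $\lambda=V_\star/r_\star$, we obtain

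$$sU_\star=\lambda(1-\alpha r_\star),\qquad V_\star=\lambda r_\star.$$

**The comparison.** Take any admissible $(\eta,r)$ with $r>0$. Applying (B.1) to $U$ and to $V$ gives

$$
\begin{aligned}
J-J_\star&\ge U_\star\log\frac U{U_\star}+V_\star\log\frac V{V_\star}\\
&=\lambda(1-\alpha r_\star)\Big[\log\frac{\eta_\star}\eta+\log\frac{1-\alpha r_\star}{1-\alpha r}\Big]+\lambda r_\star\Big[(\alpha-1)\log\frac{\eta_\star}\eta+\alpha\log\frac{r_\star}r\Big]\\
&=\lambda(1-r_\star)\log\frac{\eta_\star}\eta+\lambda\,\mathrm{KL}(\alpha r_\star\|\alpha r)\ \ge\ 0.
\end{aligned}\tag{B.3}
$$

The last step holds because $r_\star=1$ or $\eta_\star=h\ge\eta$. If $J=J_\star$, every inequality used is an equality. Then $r=r_\star$ and $U=U_\star$, which together force $\eta=\eta_\star$. ∎

## C PROOF OF COROLLARY 4.1

*Proof.* Let $\bar x=B/B_c(D;\bar\eta)=hx/\bar\eta$. If $\bar x\ge1$, apply Theorem 1 with ceiling $\bar\eta$. Its unique minimizer is $(\bar\eta,F_r(\bar x))$, which already has the prescribed peak LR.

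If $\bar x<1$, let $U_1,V_1$ be the two terms of $J(\bar\eta,1)$ and put $\lambda_1=sU_1/(1-\alpha)$. By (B.2), $V_1=\lambda_1\bar x^{-k}\ge\lambda_1$. For $0<r<1$, inequality (B.1) then gives

$$J(\bar\eta,r)-J(\bar\eta,1)\ \ge\ sU_1\log\frac{1-\alpha}{1-\alpha r}+\alpha V_1\log\frac1r\ \ge\ \lambda_1\mathrm{KL}(\alpha\|\alpha r)>0.$$

So the unique minimizer is $r=1=F_r(\bar x)$. ∎

## D PASSING TO THE FULL FSL

**Proposition D.1.** *Let $D\to\infty$, with $B$ varying so that $0<x\le X$ for a constant $X$. For all large $D$, the full loss $\mathcal F$ has an admissible minimizer. Any choice of minimizers $(\eta,r)$ satisfies*

$$\eta/\eta_\star\to1,\qquad r-r_\star\to0,\qquad \mathcal F(\eta,r)/J_\star\to1.$$

*Proof.* Put $L=D^{1/k}$. Implied constants may depend on $X$ and the model, but not on $D$ or $B$. We have $r_\star\ge F_r(X)>0$, and (4.2) gives $\eta_\star N\asymp L$. Hence $q_\star\asymp L$ and $U_\star\asymp\lambda\asymp J_\star\asymp L^{-s}$. By (A.2),

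$$\mathcal F(\eta_\star,r_\star)\sim J_\star\to0.$$

By dominated convergence, (A.1) is continuous on $[0,h]\times[0,1]$, so it attains its minimum there. It equals $S(0)>0$ at $\eta=0$, so for large $D$ every minimizer is admissible.

**Minimizers have a long decay phase.** At a minimizer, both terms of (A.1) are $O(L^{-s})$. The bound on $S(T)$ forces $T\gtrsim L$, and so $\eta/B\ge T/D\gtrsim L^{\alpha-s}$. For $0<v\le1$ we have $\min\{1,v/q\}\ge v/(1+q)$. The bound on the noise term therefore gives

$$L^{-s}\ \gtrsim\ L^{\alpha-s}(1+q)^{-\alpha}\int_0^1v^\alpha K(v)\,dv.$$

The integral is positive because $K(0)>0$. Thus $1+q\gtrsim L$, and (A.2) applies to the minimizers:

$$J_\star\le J(\eta,r)\sim\mathcal F(\eta,r)\le\mathcal F(\eta_\star,r_\star)\sim J_\star.$$

This proves $\mathcal F(\eta,r)/J_\star\to1$ and $J(\eta,r)-J_\star=o(L^{-s})$.

**A small loss gap forces nearby parameters.** By (B.3), $\mathrm{KL}(\alpha r_\star\|\alpha r)\to0$. Pinsker's inequality,

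$$\mathrm{KL}(a\|b)=\int_a^b\frac{t-a}{t(1-t)}\,dt\ \ge\ 2(a-b)^2,$$

yields $r-r_\star\to0$. The slack $U-U_\star-U_\star\log(U/U_\star)$ discarded in (B.3) is at most $J-J_\star=o(U_\star)$. Since $t-1-\log t\to0$ only when $t\to1$, we get $U/U_\star\to1$. Finally,

$$\frac\eta{\eta_\star}=\Big(\frac{U_\star}U\Big)^{1/s}\,\frac{1-\alpha r_\star}{1-\alpha r}\ \to\ 1.$$

∎
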